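# Geodesically Convex Families of Circular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, location-scale families are closed under Wasserstein geodesics, and sets with this property serve as principal components. We ask which finite-dimensional families of measures on the unit circle are closed under geodesics, and we classify them without any regularity assumption. Such a family is either flat, or it has non-empty interior among the measures whose quantile function is the identity plus a trigonometric polynomial with prescribed frequencies. It follows that geodesic Principal Component Analysis (PCA) breaks down on the circle: for smooth data which tangent PCA reproduces exactly, its error in total variation stays bounded away from zero as the data shrink to a point. The smallest curved family is described by Kepler's equation. Its members are the only measures whose rotated copies always have unimodal barycentres.

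**Keywords**: Optimal Transport, Circular Measures, Geodesic Convexity, Geodesic PCA, Wasserstein Barycentre

## 1 Introduction

Dimensionality reduction replaces a dataset with a low-dimensional family of objects lying close to it. In a linear space this family is an affine subspace, and one can interpolate between its members without leaving it. When the datapoints are probability measures compared through the 2-Wasserstein distance, the corresponding requirement is that the family contain the geodesics between its members. On the real line such families are abundant, since every convex set of quantile functions gives one. Location-scale families are the basic example.

Beraha and Pegoraro (2024) develop a PCA for measures on the unit circle $\mathbb S_1$, and their simulations show that this picture changes. Unimodal measures often have a multimodal barycentre, and the principal directions no longer separate location from scale. They work in a tangent space and leave intrinsic methods for future work.

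This raises the question studied here. *What takes the place of location-scale families on the circle? More generally, which finite-dimensional families of circular measures are closed under Wasserstein geodesics?*

### 1.1 Related Works

In Euclidean spaces there are two classical sources of such families. One is *compatible* measures (Boissard et al., 2015; Panaretos and Zemel, 2020), which form flat sets. The other is Gaussian and related location-scatter families (Takatsu, 2011; Álvarez-Esteban et al., 2018; see also Aldrigo, 2026). The preservation of unimodality by barycentres on the line is studied by Backhoff-Veraguas et al. (2018) and by Zobel and Munk (2026).

Bigot et al. (2017) define geodesic PCA on the line by minimising the reconstruction error over geodesically convex sets of a given dimension. This is the notion we examine. Vesseron et al. (2025) instead fit individual geodesics, and our negative result does not concern that approach.

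On the circle, our starting point is the formula of Delon et al. (2010) for the Wasserstein distance. Our coordinates are the Fourier coefficients of the logarithmic map at the uniform measure, which is the linearisation used by Díaz Martín et al. (2024). The closest geometric result is due to Gomes et al. (2026). They compute the sectional curvature at smooth positive densities, and show that a tangent plane is flat exactly when it is isotropic for a certain symplectic form. This is the infinitesimal version of the flat case below. To our knowledge, neither the curved families nor the classification have appeared before.

Our dichotomy resembles the one for complex projective space, whose totally geodesic submanifolds are totally real or complex (Wolf, 1963; Chen and Ogiue, 1974). That analogy guided the last step of the proof. For the scarcity of convex sets in generic Riemannian manifolds, see Lytchak and Petrunin (2022).

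### 1.2 Our Contribution and Outline

To each measure we attach a set of frequencies, its *spectrum*. Our main result, Theorem 3, states that a geodesically convex set is either flat, or has dimension exactly twice the number of frequencies occurring in it. The set need not be closed or a manifold, and its members may have atoms or gaps. In the curved finite-dimensional case, smoothness is part of the conclusion.

Theorem 4 applies this to geodesic PCA. For concentrated smooth data, it gives the exact order of the reconstruction error and shows that attaining this order ruins the reconstructed densities. Theorem 5 singles out one two-parameter family as the circular counterpart of a location-scale family.

Section 2 collects the background. Section 3 presents the classification, Section 4 treats PCA, and Section 5 studies the Kepler family. Section 6 discusses what remains open. All proofs are in the appendix.

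## 2 Background on Optimal Transport on the Circle

### 2.1 Quantile lifts

Let $\mathbb S_1=\mathbb R/2\pi\mathbb Z$ with the arc-length distance, and let $(\mathcal W_2(\mathbb S_1),W_2)$ be its Wasserstein space. For $2\pi$-periodic functions write
$$\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}fg\,du,\qquad \|f\|^2=\langle f,f\rangle,\qquad \hat f(k)=\frac1{2\pi}\int_0^{2\pi}f(u)e^{-iku}\,du .$$

Let $\mathcal Q$ be the convex set of nondecreasing functions $Q:\mathbb R\to\mathbb R$ with $Q(u+2\pi)=Q(u)+2\pi$, identified when they agree almost everywhere. Denote by $[Q]$ the law of $Q(u)$ modulo $2\pi$ when $u$ is uniform on $[0,2\pi)$. We call $Q$ a *lift* of $[Q]$.

Every measure has a lift, namely its periodic quantile function with the argument rescaled. The uniform measure is $[\mathrm{Id}]$, and $[Q+\alpha]$ is $[Q]$ rotated by $\alpha$. The shift $\tau_\theta Q=Q(\cdot+\theta)$ does not change the measure.

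Delon et al. (2010) prove that, for arbitrary $P,Q\in\mathcal Q$,
$$W_2^2([P],[Q])=\min_{\theta\in\mathbb R}C_{P,Q}(\theta),\qquad C_{P,Q}(\theta):=\|P-\tau_\theta Q\|^2, \tag{1}$$
and that $C_{P,Q}$ is convex. In particular, two lifts of the same measure differ by a shift. We call $P$ and $Q$ *aligned* if $\|P-Q\|=W_2([P],[Q])$.

### 2.2 Convexity and compatibility

Geodesics are always understood to be minimising. They are the curves $t\mapsto[(1-t)P+tQ]$ with $P,Q$ aligned (see Appendix A.1).

**Definition 1.** A non-empty set $K\subset\mathcal W_2(\mathbb S_1)$ is *convex* if it contains every geodesic joining two of its points. It is *compatible* if one can choose a lift of each member so that the chosen lifts are pairwise aligned.

A compatible convex set is flat. Indeed, the chosen lifts embed it isometrically in a Hilbert space, and the image contains the segments between its points.

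If $\mu=[R]$ is absolutely continuous and $\log_\mu$ is the logarithmic map of Beraha and Pegoraro (2024), then $\log_\mu(\nu)\circ R$ is the lift of $\nu$ aligned with $R$. Hence a set containing $\mu$ is compatible exactly when $\log_\mu$ preserves its distances. This is the condition those authors use to validate their barycentre algorithm.

### 2.3 Fourier coordinates

Let $z_k(Q)$ be the $k$-th Fourier coefficient of $Q-\mathrm{Id}$, and put $m(Q)=z_0(Q)$. A shift by $\theta$ adds $\theta$ to $m$, and multiplies $z_k$ by $e^{ik\theta}$ for $k\neq0$. Therefore
$$c_k([Q]):=z_k(Q)\,e^{-ikm(Q)},\qquad k\ge1,$$
depends only on the measure, and these numbers determine it.

**Definition 2.** The *spectrum* of a set $K$ of measures is
$$S(K)=\{k\ge1:\ c_k(\mu)\neq0\text{ for some }\mu\in K\}.$$
The spectrum of a measure $\mu$ is $S(\{\mu\})$.

## 3 Convex Families on the Circle

### 3.1 Trigonometric families

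For $S\subset\{1,2,\dots\}$, let $\mathcal T_S$ be the set of measures whose spectrum is contained in $S$. When $S$ is finite, these are the measures having a lift of the form
$$Q(u)=u+\sum_{k\in S}(a_k\cos ku+b_k\sin ku),\qquad Q'\ge0 .$$
In that case $(c_k)_{k\in S}$ maps $\mathcal T_S$ homeomorphically onto a convex body in $\mathbb C^S$.

A barycentre of $\mu_1,\dots,\mu_n$, with positive weights $\lambda_i$ summing to one, is a minimiser of $\nu\mapsto\sum_i\lambda_iW_2^2(\nu,\mu_i)$. The following facts come quickly from (1).

**Proposition 1.**

1. The barycentres of $[Q_1],\dots,[Q_n]$ are the measures $[\sum_i\lambda_i\tau_{\theta_i}Q_i]$, where $\theta\in\mathbb R^n$ minimises the convex function
$$\Psi(\theta)=\sum_{i<j}\lambda_i\lambda_jC_{Q_i,Q_j}(\theta_j-\theta_i).$$
2. Every $\mathcal T_S$ is convex and closed under barycentres.
3. For every $Q\in\mathcal Q$ and every $\theta\in\mathbb R^n$, the measure $[\sum_i\lambda_i\tau_{\theta_i}Q]$ is a barycentre of $n$ rotated copies of $[Q]$.

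### 3.2 Classification

We first show that the natural notions of dimension agree. Let $\widetilde K$ be the set of all lifts of members of $K$. For $R\in\widetilde K$ put
$$B_R=\{Q\in\widetilde K:\ Q\text{ is aligned with }R\},\qquad V_R=\operatorname{span}(B_R-R).$$
Thus $\dim V_R$ is the dimension of the logarithmic image of $K$, which is the definition used by Bigot et al. (2017).

**Theorem 2.** If $K$ is convex, then for every $R\in\widetilde K$ the topological dimension of $K$, its Hausdorff dimension and $\dim V_R$ coincide.

We write $\dim K\in\{0,1,\dots,\infty\}$ for the common value. We can now state the main result.

**Theorem 3.** Let $K\subset\mathcal W_2(\mathbb S_1)$ be convex, with spectrum $S$.

1. If $K$ is compatible, then $\dim K\le|S|$.
2. If $K$ is not compatible, then $\dim K=2|S|$.

In particular, a finite-dimensional convex set either is compatible, or is a subset with non-empty interior of $\mathcal T_S$ for a finite set $S$.

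Hence every convex set of odd dimension is flat. So is every finite-dimensional convex set in which even one measure has an atom, a gap in its support, or a non-analytic quantile function.

The *convex hull* of a set $A$ is the smallest convex set containing it. By Proposition 1 it has the same spectrum as $A$, which gives the following.

**Corollary 1.** If $A\subset\mathcal W_2(\mathbb S_1)$ is not compatible, its convex hull has dimension $2|S(A)|$.

The number of datapoints plays no role. For instance, take the uniform measure, a non-uniform von Mises distribution, and a rotation of the latter by a small non-zero angle. These three measures lie in no finite-dimensional convex set (Appendix B.4).

**Remark 1.** One could require only that any two members of $K$ be joined by *some* geodesic in $K$. Theorem 3 still holds, provided $K$ contains an atomless measure (Appendix B.4). The circle of Dirac masses shows that this proviso cannot be dropped.

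## 4 Geodesic PCA for Measures on $\mathbb S_1$

Following Bigot et al. (2017), a global geodesic principal component of dimension $d$ is a solution of
$$\inf\Big\{\sum_{i=1}^nW_2^2(\mu_i,\nu_i):\ K\text{ convex},\ \dim K\le d,\ \bar\mu,\nu_1,\dots,\nu_n\in K\Big\}, \tag{2}$$
where $\bar\mu$ is the barycentre of the data. The measure $\nu_i$ is the reconstruction of $\mu_i$.

We test this method on data that should be easy for it. Let $\bar Q\in\mathcal Q$ be smooth with $\bar Q'>0$. Let $v_1,\dots,v_n$ be smooth periodic functions spanning a space of dimension $d$, with
$$\langle\bar Q',v_i\rangle=0,\qquad\sum_iv_i=0 .$$
For small $\varepsilon>0$ put
$$\mu_i^\varepsilon=[\bar Q+\varepsilon v_i].$$
These measures have smooth positive densities. Their barycentre is $\bar\mu=[\bar Q]$, and their logarithms at $\bar\mu$ span a $d$-dimensional affine space. So tangent PCA with $d$ components reproduces them exactly.

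Let $S$ be the set of $k\ge1$ such that $z_k(\bar Q)\ne0$ or some $\hat v_i(k)\neq0$. We always have $d\le2|S|$. The value of (2) is zero in two exceptional cases. If $\langle v_i',v_j\rangle=0$ for all $i,j$, the data are compatible. If $d=2|S|$, one can take $K=\mathcal T_S$. The next theorem covers every other case. We write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Theorem 4.** Suppose that $d<2|S|$ and that $\langle v_i',v_j\rangle\neq0$ for some $i,j$. There are constants $\kappa,M>0$ such that the following hold for all sufficiently small $\varepsilon$.

1. Some compact convex set of dimension at most $d$ contains $\bar\mu$ and passes within distance $M\varepsilon^2$ of every $\mu_i^\varepsilon$.
2. If $\nu_1,\dots,\nu_n$ belong to a convex set of dimension at most $d$, then
$$\max_iW_2^2(\mu_i^\varepsilon,\nu_i)\cdot\max_id_{TV}(\mu_i^\varepsilon,\nu_i)\ \ge\ \kappa\,\varepsilon^4 .$$

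Since $d_{TV}\le1$, the two items combine as follows.

**Corollary 2.** Under these assumptions, the value of (2) is of exact order $\varepsilon^4$. Any admissible reconstructions whose cost is at most $A$ times that value satisfy
$$\max_id_{TV}(\mu_i^\varepsilon,\nu_i)\ge\frac{\kappa}{AnM^2}.$$

The last bound does not depend on $\varepsilon$, whereas $d_{TV}(\mu_i^\varepsilon,\bar\mu)=O(\varepsilon)$. In total variation, geodesic PCA therefore does worse than replacing every observation with the barycentre. A concrete instance is $\bar Q=\mathrm{Id}$ with $v_1=\cos u$, $v_2=\sin u+\sin2u$ and $v_3=-v_1-v_2$.

The mechanism is as follows. By Theorem 3, a good component has to be flat, although the data are not. Flatness can be obtained by adding oscillations of amplitude $\varepsilon^2$ and frequency $\varepsilon^{-2}$ to the quantile functions. This is the corrugation device of Nash (1954) and Gromov (1986). Such oscillations cost little in $W_2$, but they change the densities by a fixed amount. Item 2 shows that no construction of comparable accuracy avoids this.

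## 5 Case Study: the Kepler Family

The smallest curved family is $\mathcal T_{\{1\}}$. Its members are
$$\mathrm{Kep}(\alpha,r)=[\,u\mapsto\alpha+u-r\sin u\,],\qquad\alpha\in\mathbb R,\quad 0\le r\le1 .$$
The density of $\mathrm{Kep}(\alpha,r)$ at $x$ is
$$\frac1{2\pi(1-r\cos E)},\qquad\text{where}\quad E-r\sin E=x-\alpha .$$
The equation for $E$ is Kepler's equation with eccentricity $r$, and the function $1/(1-r\cos E)$ is classical in celestial mechanics. Inverses of similar maps are used in circular statistics, for a different purpose, by Jones and Pewsey (2012).

The density is symmetric with mode $\alpha$, and $r$ is a concentration parameter. By (1),
$$W_2^2\big(\mathrm{Kep}(\alpha_1,r_1),\mathrm{Kep}(\alpha_2,r_2)\big)=(\alpha_1-\alpha_2-\theta)^2+\tfrac12(r_1^2+r_2^2)-r_1r_2\cos\theta,$$
where $\theta$ solves a second Kepler equation, $\theta+\tfrac12r_1r_2\sin\theta=\alpha_1-\alpha_2$. The induced Riemannian metric is
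$$\tfrac12\,dr^2+\frac{r^2}{2+r^2}\,d\alpha^2,$$
with curvature $12/(2+r^2)^2$. At $r=0$ this equals the value $3$ found by Gomes et al. (2026).

Call a measure *unimodal* if it has a density whose superlevel sets are arcs, possibly empty or the whole circle.

**Theorem 5.**

1. Every rotation-invariant convex set $K$ has dimension $2|S(K)|$. Hence, if $\dim K\le3$, then $K\subset\mathcal T_{\{k\}}$ for some $k$.
2. For $\mu\in\mathcal W_2(\mathbb S_1)$, the following are equivalent:
   - (a) $\mu$ is a Kepler measure;
   - (b) every weighted barycentre of finitely many rotated copies of $\mu$ is unimodal;
   - (c) every weighted barycentre of three rotated copies of $\mu$ is unimodal.

In (c), three cannot be replaced by two.

So multimodal barycentres, like those observed by Beraha and Pegoraro (2024), arise from rotations of every unimodal shape other than Kepler's.

## 6 Discussion

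Finite-dimensional convex families on the circle are of two kinds, flat or trigonometric. For data near a smooth density, neither kind yields a useful global geodesic PCA, outside two exceptional cases. This gives a statistical reason, in addition to the computational one, for the tangent-space approach of Beraha and Pegoraro (2024).

The families $\mathcal T_S$ may be useful as parametric models, since geodesics and barycentres never leave them. Their limitation is that concentrated measures need many frequencies. For example, the mean resultant length of $\mathrm{Kep}(\alpha,r)$ is the Bessel function $J_1(r)\le J_1(1)\approx0.44$.

Two questions remain open. For infinite-dimensional convex sets, Theorem 3 gives no description beyond the dimension. We also do not classify the sets of Remark 1 when all their members have atoms.

## A Technical Preliminaries

### A.1 Alignment

**Geodesics.** If $P,Q$ are aligned, then (1) and the triangle inequality show that $[(1-t)P+tQ]$ is a geodesic. They also show that any two points of the segment from $P$ to $Q$ are aligned.

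Conversely, let $[R]$ lie on a geodesic from $\mu$ to $\nu$, and take lifts $P,Q$ of $\mu,\nu$ aligned with $R$. Then
$$\|P-Q\|\le\|P-R\|+\|R-Q\|=W_2(\mu,\nu)\le\|P-Q\|.$$
So $P,Q$ are aligned and $R$ lies on their segment. Take $[R]$ to be the midpoint, and apply the same argument to the sub-geodesics through it. This shows that the whole geodesic lifts to that segment.

**The cost function.** By Parseval's identity,
$$C_{P,Q}(\theta)=(\theta+m(Q)-m(P))^2+2\sum_{k\ge1}|z_k(P)-e^{ik\theta}z_k(Q)|^2. \tag{3}$$
We use the following consequences.

**(A1)** The minimisers of $C_{P,Q}$ form a compact interval $\Theta(P,Q)$, lying within $\pi$ of $m(P)-m(Q)$. Since $C_{P,Q}(\theta)$ is jointly continuous in $(P,Q,\theta)$, the correspondence $\Theta$ has closed graph. It is therefore continuous on any set where it is single-valued.

**(A2)** As distributions, $C_{P,Q}''(\theta)=2\langle P',\tau_\theta Q'\rangle$, which is twice the cross-correlation of the non-negative measures $P'$ and $Q'$. If $[P]$ or $[Q]$ is atomless, its lift is strictly increasing, so $C_{P,Q}''$ has full support and the minimiser is unique. This applies in particular when either measure has finite spectrum.

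**(A3)** If $Q'\in L^2$, then $C_{P,Q}'(0)=2\langle Q',Q-P\rangle$. By convexity, $P$ and $Q$ are aligned exactly when this vanishes.

**(A4)** The difference $C_{P,Q+\alpha}(\theta)-C_{P,Q}(\theta)$ equals $2\alpha\theta$ plus a constant.

**The coordinates.** Since $Q'$ is non-negative with mean one, $|z_k(Q)|\le1/k$. It follows that
$$|c_k(\mu)-c_k(\nu)|\le2W_2(\mu,\nu),\qquad\Big|\frac{d^2}{dt^2}\,c_k\big([(1-t)P+tQ]\big)\Big|\le3k\|P-Q\|^2. \tag{4}$$

### A.2 Standard results

For a separable metric space $X$ we use three facts from Hurewicz and Wallman (1941, Chapters VII, IV and VI respectively).

**(D1)** The topological dimension of $X$ is at most its Hausdorff dimension.

**(D2)** A subset of $\mathbb R^d$ of topological dimension $d$ has non-empty interior.

**(D3)** Suppose $X$ has topological dimension less than $N$, and let $y\in\mathbb R^N$. Then every bounded continuous map $X\to\mathbb R^N$ is a uniform limit of continuous maps that omit $y$.

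We also use the theorem of Kakutani (1941): a correspondence from a compact convex subset of $\mathbb R^N$ to itself, with closed graph and non-empty convex values, has a fixed point.

Finally, convolving with $\cos ku$ and $\sin ku$ gives the following.

**(F)** Let $U$ be a finite-dimensional, translation-invariant space of real periodic $L^2$ functions. If $\hat f(k)\neq0$ for some $f\in U$ and $k\ge0$, then $U$ contains $\cos ku$ and $\sin ku$.

For finite $S$ we write $E_S=\operatorname{span}\{1,\cos ku,\sin ku:k\in S\}$.

## B Proofs

### B.1 Proof of Proposition 1

By (1) and the variance identity,
$$\sum_i\lambda_iW_2^2([X],[Q_i])=\min_\theta\Big(\Big\|X-\sum_i\lambda_i\tau_{\theta_i}Q_i\Big\|^2+\Psi(\theta)\Big).$$
Minimising over $X\in\mathcal Q$ gives item 1. Shifts and convex combinations preserve the condition $z_k=0$, which gives item 2.

For item 3, put $Q_i=\tau_{\theta_i}Q$, and let $g$ be a subgradient at $0$ of the corresponding $\Psi$. Since $\Psi$ is constant in the direction $(1,\dots,1)$, we have $\sum_i g_i=0$. Put $\alpha_i=-g_i/(2\lambda_i)$, so that $\sum_i\lambda_i\alpha_i=0$. By (A4), replacing each $Q_i$ with $Q_i+\alpha_i$ adds to $\Psi(\eta)$ a constant plus
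$$2\sum_{i<j}\lambda_i\lambda_j(\alpha_j-\alpha_i)(\eta_j-\eta_i)=2\sum_i\lambda_i\alpha_i\eta_i=-\sum_ig_i\eta_i .$$
The new function is minimised at $\eta=0$. So $[\sum_i\lambda_i(Q_i+\alpha_i)]=[\sum_i\lambda_iQ_i]$ is a barycentre of the measures $[Q+\alpha_i]$. ∎

### B.2 Proof of Theorem 2

The map $Q\mapsto[Q]$ is 1-Lipschitz and sends $B_R$ onto $K$. Hence the Hausdorff dimension of $K$ is at most $\dim V_R$. By (D1), it suffices to prove the following: if $h_1,\dots,h_N\in B_R-R$ are linearly independent, then $K$ has topological dimension at least $N$.

*Step 1: coordinates.* The derivative of $c_k$ at $R$ in a direction $h\in V_R$ is
$$e^{-ikm(R)}\big(\hat h(k)-ik\,\hat h(0)\,z_k(R)\big).$$
Suppose this vanishes for all $k\ge1$, with $h\ne0$. Then $h=\hat h(0)R'$ as distributions. So $\hat h(0)\neq0$ and $R'\in L^2$. By (A3), $V_R$ is then orthogonal to $R'$, which forces $h=0$, a contradiction.

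These derivatives therefore separate the points of $V_R$. So we can choose $F:\mathcal W_2(\mathbb S_1)\to\mathbb R^N$, a real affine function of finitely many $c_k$, such that $F([R])=0$ and the derivative of $F$ at $R$ in direction $h_j$ is the basis vector $\mathbf e_j$.

*Step 2: repeated interpolation.* Let $0<\varepsilon\le1/N$. For $s\in[0,1]^N$ and $\eta=(\eta_2,\dots,\eta_N)$, define
$$Y_j=R+N\varepsilon s_jh_j\in\widetilde K,\qquad X_1=Y_1,\qquad X_j=\tfrac{j-1}jX_{j-1}+\tfrac1j\tau_{\eta_j}Y_j .$$
The lift $X_{j-1}$ depends only on $s,\eta_2,\dots,\eta_{j-1}$. By (A1), we can therefore choose compact intervals $I_2,\dots,I_N$ one after another so that $\Theta(X_{j-1},Y_j)\subset I_j$ throughout the box
$$D=[0,1]^N\times I_2\times\dots\times I_N .$$

Let $Z\subset D$ be the closed set where $\eta_j\in\Theta(X_{j-1},Y_j)$ for every $j\ge2$. On $Z$, the measure $[X_j]$ lies on a geodesic from $[X_{j-1}]$ to $[Y_j]$. By induction, it belongs to $K$ and is within $O(\varepsilon)$ of $[R]$. The second bound in (4) then gives, uniformly on $Z$,
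$$F([Y_j])=N\varepsilon s_j\mathbf e_j+O(\varepsilon^2),\qquad F([X_j])=\tfrac{j-1}jF([X_{j-1}])+\tfrac1jF([Y_j])+O(\varepsilon^2).$$
Thus $F([X_N])=\varepsilon s+O(\varepsilon^2)$. Fix $\varepsilon$ so small that this error is at most $\varepsilon/4$ in every coordinate.

*Step 3: a value that cannot be omitted.* Let $G:K\to\mathbb R^N$ be continuous and within $\varepsilon/4$ of $F$ in every coordinate. Then
$$g(s,\eta)=\varepsilon^{-1}G([X_N])-s$$
maps $Z$ continuously into $[-\frac12,\frac12]^N$. By Tietze's theorem, extend it to $D$ with values in the same cube.

Write $\mathbf 1=(1,\dots,1)$. By (A1), Kakutani's theorem applies to the correspondence
$$(s,\eta)\mapsto\{\tfrac12\mathbf 1-g(s,\eta)\}\times\prod_{j\ge2}\Theta(X_{j-1},Y_j)$$
on $D$. A fixed point lies in $Z$ and satisfies $G([X_N])=\frac\varepsilon2\mathbf 1$. So no such $G$ omits the value $\frac\varepsilon2\mathbf 1$. By (D3), $K$ has topological dimension at least $N$. ∎

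### B.3 Proof of Theorem 3

Suppose that $S$ is finite and let $P\in\widetilde K$. By (A3),
$$V_P\subset\{h\in E_S:\langle P',h\rangle=0\}. \tag{5}$$
Hence $\dim K\le2|S|$ for every convex $K$.

**Item 1.** We may assume that $S$ is finite. Alignments are then unique by (A2), so the pairwise aligned lifts form the set $B_P$, where $P$ is any one of them. For $g,h\in B_P-P$, (A3) gives
$$0=\langle P'+g',h-g\rangle=\langle g',h\rangle .$$
So the skew form $\langle g',h\rangle$ vanishes on $V_P$. This form is non-degenerate on $E_S$ modulo constants, a space of dimension $2|S|$. By (5), $V_P$ contains no non-zero constant. Therefore $\dim V_P\le|S|$.

**Item 2.** If $\dim K=\infty$, then $S$ is infinite and there is nothing more to prove. So let $\dim K=d<\infty$. By Theorem 2, every $V_R$ has dimension $d$. Consequently, the affine functions $z_k$, restricted to $B_R$, span a complex space of dimension at most $d+1$.

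*Step 1: alignments in $\widetilde K$ are unique.* Suppose that $\Theta(R,Q)$ is a non-degenerate interval for some $R,Q\in\widetilde K$. For $\theta$ in this interval we have $\tau_\theta Q\in B_R$. So the functions $\theta\mapsto e^{ik\theta}z_k(Q)$, $k\geq1$, span a finite-dimensional space there. Exponentials are linearly independent on any interval, so $[Q]$ has finite spectrum. This contradicts (A2).

By (A1), the optimal shift is thus continuous on $\widetilde K\times\widetilde K$. For each $P\in\widetilde K$, the map $B_P\to K$ is a continuous bijection. Its inverse is also continuous. Indeed, if $\mu_l\to[Y]$ with $Y\in B_P$, the lifts of $\mu_l$ aligned with $Y$ converge to $Y$, and the shifts aligning them with $P$ tend to zero.

We obtain two facts, valid for every $P\in\widetilde K$:

- (i) $B_P$ has non-empty interior in $P+V_P$, by (D2);
- (ii) $B_P$ contains two lifts that are not aligned with each other, because $K$ is not compatible.

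*Step 2: the spectrum is finite.* Fix $P\in\widetilde K$, and take $R,Q\in B_P$ as in (ii). The lifts $P_t=(1-t)P+tQ$, $t\in[0,1]$, belong to $\widetilde K$. Let $\theta(t)$ be the shift for which $\tau_{\theta(t)}P_t\in B_R$. It is continuous, with $\theta(0)=0$ and $\theta(1)\ne0$. Hence $w(t)=e^{i\theta(t)}$ takes infinitely many values.

Put $a_k=z_k(P)$ and $b_k=z_k(Q)-z_k(P)$. The functions
$$\phi_k(t)=z_k(\tau_{\theta(t)}P_t)=w(t)^k(a_k+tb_k),\qquad k\ge1,$$
span a finite-dimensional space.

Suppose that $a_k\neq0$ for infinitely many $k$. There is then a non-trivial linear relation among the corresponding $\phi_k$. It has the form
$$p(w(t))+t\,q(w(t))=0\qquad(0\le t\le1), \tag{6}$$
where $p,q$ are polynomials and $p\neq0$. Using (6), we find at $w=w(t)$ that
$$q(w)\,\phi_k(t)=w^k\big(a_kq(w)-b_kp(w)\big).$$

Since $w(t)$ takes infinitely many values, every linear relation among the $\phi_k$ also holds among the polynomials $w^k(a_kq-b_kp)$. These polynomials therefore span a finite-dimensional space, and so have bounded degree. It follows that $a_kq=b_kp$ for all large $k$.

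Choosing such a $k$ with $a_k\ne0$ gives $q=\lambda p$ for some $\lambda\in\mathbb C$. Now (6) reads $(1+\lambda t)\,p(w(t))=0$. So $p$ has infinitely many roots, a contradiction.

Thus every member of $K$ has finite spectrum. Since $B_P$ lies in the affine hull of finitely many of its elements, $S$ is finite.

*Step 3: the dimension is $2|S|$.* Keep $P,Q,R$ as above. The derivatives of all lifts in $\widetilde K$ are now trigonometric polynomials. Put
$$U=V_P+\mathbb RP'\subset E_S .$$
By (5), $\dim U=d+1$. We show that $U$ is closed under differentiation.

The functional $\ell(h)=\langle R',h\rangle$ is not zero on $V_P$. Indeed, $R$ is aligned with $P$ but not with $Q$, so (A3) gives $\ell(Q-P)\neq0$.

For $0<s\le1$ let $R_s=(1-s)P+sR\in B_P$. Fix $h\in B_P-P$, and let $\vartheta(t)$ be the shift aligning $P+th$ with $R_s$. By (A3) it is determined by
$$\langle R_s',\ \tau_{\vartheta(t)}(P+th)-R_s\rangle=0,\qquad\vartheta(0)=0 .$$
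We have $\langle R_s',P'\rangle>0$, because both factors are non-negative trigonometric polynomials with mean one. By the implicit function theorem, $\vartheta$ is smooth near $0$, and
$$\sigma_s:=\vartheta'(0)=-\frac{s\,\ell(h)}{(1-s)\|P'\|^2+s\langle R',P'\rangle}.$$

For $0\le t\le1$, the curve $\tau_{\vartheta(t)}(P+th)$ stays in $R_s+V_{R_s}$. Its first two derivatives at $t=0$ therefore belong to $V_{R_s}$:
$$h+\sigma_sP'\in V_{R_s},\qquad 2\sigma_sh'+\sigma_s^2P''+\vartheta''(0)P'\in V_{R_s}. \tag{7}$$

The first inclusion holds for all $h\in B_P-P$, so $U\subset V_{R_s}+\mathbb RP'$. The space on the right has dimension at most $d+1$, so the two spaces are equal.

Now suppose that $\ell(h)\neq0$. Then $\sigma_s\ne0$, and the second inclusion in (7) gives
$$2h'+\sigma_sP''\in U\qquad\text{for all }s\in(0,1].$$
Since $\sigma_s\to0$ as $s\to0$, it takes at least two values. Hence $h'\in U$ and $P''\in U$. By (i), the elements $h\in B_P-P$ with $\ell(h)\ne0$ span $V_P$. So $U$ is closed under differentiation. Being a finite-dimensional space of trigonometric polynomials, it is then translation-invariant.

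We now apply (F). Since $P'$ has mean one, $U$ contains the constants. Let $k\in S$. If $z_k(P)\neq0$, then the $k$-th Fourier coefficient of $P'$ is non-zero. If $z_k(P)=0$, the same is true of some element of $B_P-P$. In both cases $U$ contains $\cos ku$ and $\sin ku$. Hence $U=E_S$ and $d=2|S|$.

Finally, $\mathcal T_S$ is homeomorphic to a convex body in $\mathbb R^{2|S|}$. By (D2), $K$ has non-empty interior in it. ∎

### B.4 The von Mises example and Remark 1

*The example.* Let $Q=\mathrm{Id}+v$ be the lift of the von Mises distribution for which $v$ has mean zero. The rotation by $\alpha$ has the lift $\mathrm{Id}+\tau_{-\alpha}v$. By (3), these are the only lifts of the two measures aligned with $\mathrm{Id}$. By (A3), they are aligned with each other only if
$$\langle v',\tau_{-\alpha}v\rangle=-\alpha\|v'\|^2+O(\alpha^2)$$
vanishes. So the triple is not compatible for small $\alpha\neq0$.

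The lift satisfies $Q'=A\exp(-b\cos(Q-x_0))$ with $A,b>0$. If the spectrum were finite, both sides would be entire functions. Then $Q'$ would be a trigonometric polynomial with mean one and no complex zeros, hence constant. This is false, so the spectrum is infinite and Corollary 1 applies.

*Remark 1.* Let $K_0$ be the set of atomless members of $K$. By (A2), the geodesic from an atomless measure to any other measure is unique. Its points have strictly increasing lifts, except possibly the last one. So $K_0$ is convex and dense in $K$.

By (4), the two sets have the same spectrum. Since $\mathcal Q$ is complete, pairwise aligned lifts of $K_0$ extend to $K$, so $K$ is compatible exactly when $K_0$ is. If the spectrum is finite, then $K=K_0$. If it is infinite, item 1 is trivial and item 2 follows from $\dim K\ge\dim K_0$. ∎

### B.5 Proof of Theorem 4

Write $Q_i=\bar Q+\varepsilon v_i$. By (A3), each $Q_i$ is aligned with $\bar Q$. With equal weights, the function $\Psi$ of Proposition 1 satisfies
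$$\partial_i\Psi(0)=\tfrac2n\langle Q_i',Q_i-\bar Q\rangle=0 .$$
So $\bar\mu$ is a barycentre, and it is the only one by (A2). All constants below depend only on $\bar Q$ and the $v_i$, and $\kappa,M$ may change from line to line.

**Item 1.** Let $f_1,\dots,f_d$ be a basis of the span of the $v_i$. For a large integer $N$, let $g_a$ be the Fourier partial sum of $f_a$ of degree $N$. Then $\|g_a-f_a\|=O(1/N)$ and $\|g_a'\|_\infty=O(1)$.

Put $A_{ab}=\langle g_a',g_b\rangle$, and choose distinct integers $N_{ab}\in(N,2N]$ for $a<b$. Define
$$\tilde f_a=g_a+\sum_{b>a}\frac{2A_{ab}}{\sqrt{N_{ab}}}\cos(N_{ab}u)+\sum_{b<a}\frac1{\sqrt{N_{ba}}}\sin(N_{ba}u)-\gamma_a,$$
where the constant $\gamma_a$ is chosen so that $\langle\bar Q',\tilde f_a\rangle=0$. Since $\langle\bar Q',f_a\rangle=0$, we have $\gamma_a=O(N^{-1/2})$. Therefore
$$\|\tilde f_a-f_a\|=O(N^{-1/2}),\qquad\|\tilde f_a'\|_\infty=O(N^{1/2}).$$
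For $a<b$, the only frequency above $N$ shared by $\tilde f_a$ and $\tilde f_b$ is $N_{ab}$. Hence
$$\langle\tilde f_a',\tilde f_b\rangle=A_{ab}-A_{ab}=0 .$$

Extend $f_a\mapsto\tilde f_a$ linearly, and let $B$ be the ordinary convex hull of the functions $\bar Q+\varepsilon\tilde v_i$. It contains $\bar Q$ and has dimension at most $d$. Take $N=\lfloor\gamma\varepsilon^{-2}\rfloor$, with $\gamma>0$ fixed and so small that all elements of $B$ have positive derivative.

By (A3), any two elements of $B$ are aligned, and by (A2) the alignment is unique. So $\{[X]:X\in B\}$ is convex and isometric to $B$. Its distance from $\mu_i^\varepsilon$ is at most $\varepsilon\|\tilde v_i-v_i\|=O(\varepsilon^2)$.

**Item 2.** Put
$$\delta=\max_iW_2(\mu_i^\varepsilon,\nu_i),\qquad\beta=\max_id_{TV}(\mu_i^\varepsilon,\nu_i).$$
Let $L$ bound $Q_i'$, $1/Q_i'$ and $|Q_i''|$ for all small $\varepsilon$. The distribution functions of $\mu_i^\varepsilon$ and $\nu_i$ differ by at most $\beta$. The corresponding lifts then differ by at most $2\pi L\beta$, so
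$$\delta\le2\pi L\beta. \tag{8}$$
If $\delta\ge\kappa\varepsilon$, then (8) bounds $\delta^2\beta$ below by a multiple of $\varepsilon^3$, which is more than we need. It is therefore enough to assume $\delta\le\varepsilon$ and to prove that
$$\rho:=\varepsilon\delta+\delta\sqrt\beta\ \ge\ \kappa\varepsilon^2. \tag{9}$$
Indeed, (9) gives either $\delta\ge\kappa\varepsilon/2$ or $\delta^2\beta\ge\kappa^2\varepsilon^4/4$. Let $K$ be the convex set containing the $\nu_i$.

*Step 1: the curved case.* Fix a finite set $S_0\subset S$ with $2|S_0|>d$. If $K$ is not compatible, Theorem 3 provides $k\in S_0\setminus S(K)$. Then $c_k(\nu_i)=0$ for all $i$. On the other hand, for some $i$,
$$|c_k(\mu_i^\varepsilon)|=|z_k(\bar Q)+\varepsilon\hat v_i(k)|\ge\kappa\varepsilon .$$
By (4), this gives (9).

From now on $K$ is compatible. Let $P_i=Q_i+\xi_i$ be the lift of $\nu_i$ aligned with $Q_i$. Then
$$\|\xi_i\|\le\delta,\qquad\langle Q_i',\xi_i\rangle=0 .$$
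By compatibility, there are $\theta_1,\dots,\theta_n$ such that $\theta_j-\theta_i$ minimises $C_{P_i,P_j}$ for all $i,j$.

*Step 2: the variation of $\xi_i$.* Write the measure $\xi_i'$ as $p_i-n_i$, the difference of its positive and negative parts. Since $P_i$ is nondecreasing, $n_i$ has a density bounded by $L$. Since $\xi_i$ is periodic, $p_i$ and $n_i$ have the same mass over a period. We claim that this mass is $O(\beta)$.

Let $X=Q_i^{-1}\circ P_i\in\mathcal Q$. The diffeomorphism of the circle induced by $Q_i$ sends $[\mathrm{Id}]$ to $\mu_i^\varepsilon$ and $[X]$ to $\nu_i$. Hence $d_{TV}([X],[\mathrm{Id}])\le\beta$.

Let $J\subset[0,2\pi)$ be the set where the pointwise derivative $X'$ exists and is less than one. The image $X(J)$ has outer Lebesgue measure at most $\int_JX'$, and it carries $[X]$-mass at least $|J|/2\pi$. Therefore
$$\int_0^{2\pi}(1-X')_+\,du\le2\pi\beta .$$
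Almost everywhere we have $\xi_i'=Q_i'(X)(X'-1)+Q_i'(X)-Q_i'$, and $|X-\mathrm{Id}|\le L|\xi_i|$. So
$$n_i\le L(1-X')_++L^2|\xi_i| .$$
Together with (8), this proves the claim.

*Step 3: the optimal shifts.* Fix $i,j$ and write $C_{P_i,P_j}=G+H$, where
$$\begin{aligned}G(\theta)&=C_{Q_i,Q_j}(\theta)+2\langle Q_j-\tau_{-\theta}Q_i,\xi_j\rangle-2\langle\tau_\theta Q_j-Q_i,\xi_i\rangle+\|\xi_i\|^2+\|\xi_j\|^2,\\ H(\theta)&=-2\langle\xi_i,\tau_\theta\xi_j\rangle .\end{aligned}$$

We have $|H|\le2\delta^2$. By Step 2, in the sense of distributions,
$$H''=2\langle\xi_i',\tau_\theta\xi_j'\rangle\ge-2\langle p_i,\tau_\theta n_j\rangle-2\langle n_i,\tau_\theta p_j\rangle\ge-M\beta .$$
If $y$ is a one-sided derivative of $H$ at $\theta$, it follows that
$$4\delta^2\ge H(\theta+t)-H(\theta)\ge yt-\tfrac12M\beta t^2\qquad\text{for all }t\in\mathbb R.$$
Optimising over $t$ gives $y^2\le8M\beta\delta^2$. So $H$ is Lipschitz with constant $O(\delta\sqrt\beta)$. Since $G$ is smooth and $\theta_j-\theta_i$ minimises $G+H$,
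$$G'(\theta_j-\theta_i)=O(\delta\sqrt\beta). \tag{10}$$

Put $\omega_{ij}=\langle v_i',v_j\rangle$. Using $\langle Q_i',\xi_i\rangle=\langle Q_j',\xi_j\rangle=0$ and $Q_i'-Q_j'=O(\varepsilon)$, we find
$$G'(0)=2\varepsilon^2\omega_{ij}+2\langle Q_i',\xi_j\rangle-2\langle Q_j',\xi_i\rangle=2\varepsilon^2\omega_{ij}+O(\varepsilon\delta). \tag{11}$$
Moreover, $G''(\theta)=2\langle Q_i',\tau_\theta Q_j'\rangle+O(\delta)$. For small $\varepsilon$, this is at least $L^{-2}$ for all $\theta$, and it equals $2\|\bar Q'\|^2+O(\varepsilon+|\theta|)$.

We may assume that $\rho\le\varepsilon^2$, since otherwise (9) holds. Then (10), (11) and the lower bound on $G''$ give $\theta_j-\theta_i=O(\varepsilon^2)$. The expansion of $G''$ now yields
$$\|\bar Q'\|^2(\theta_j-\theta_i)=-\varepsilon^2\omega_{ij}+O(\rho+\varepsilon^3). \tag{12}$$

*Step 4: summing around a triangle.* Choose $i,j$ with $\omega_{ij}\ne0$. Since $\sum_lv_l=0$, the average over $l$ of $\omega_{ij}+\omega_{jl}+\omega_{li}$ equals $\omega_{ij}$. So this sum is non-zero for some $l$.

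Add (12) for the pairs $(i,j)$, $(j,l)$ and $(l,i)$. The left-hand sides cancel, and we obtain $\varepsilon^2=O(\rho+\varepsilon^3)$. For small $\varepsilon$, this is (9). ∎

### B.6 Proof of Theorem 5

**Item 1.** By (5) we have $\dim K\le2|S(K)|$, so we may assume that $\dim K<\infty$. Let $R,Q\in\widetilde K$. By (A4), for each $\theta$ there is $\alpha$ such that $\tau_\theta Q+\alpha$ is aligned with $R$. By rotation invariance, this lift belongs to $B_R$.

Hence the sum of $V_R$ and the constants contains all differences $\tau_\theta Q-\tau_\eta Q$. These differences span a translation-invariant space. By (F), that space contains $\cos ku$ and $\sin ku$ whenever $k\geq1$ and $z_k(Q)\neq0$. Letting $Q$ vary gives $\dim V_R+1\ge2|S(K)|+1$.

**Item 2.** Kepler measures are unimodal, and $\mathcal T_{\{1\}}$ is closed under rotations and barycentres. So (a) implies (b), and clearly (b) implies (c).

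Assume (c), and let $\mu=[Q]$. Copies may be repeated. So, by Proposition 1, $[X]$ is unimodal whenever $X$ is a convex combination of at most three shifts of $Q$.

First take $X=\frac12(Q+\tau_\pi Q)$. Then $X(u+\pi)=X(u)+\pi$, so $[X]$ is invariant under the half-turn. An arc that is invariant under the half-turn up to a null set is either null or of full measure. Hence $[X]$ is uniform, which means that
$$Q'+\tau_\pi Q'=2 .$$
Thus $Q$ is Lipschitz, and $g=Q'-1$ satisfies $\tau_\pi g=-g$.

Next let $h=\sum_{j=1}^3a_j\tau_{\theta_j}g$ be non-zero, with real coefficients normalised so that $\sum_j|a_j|=1$. A negative sign can be absorbed into a further shift by $\pi$. So $1+h=X'$ for a convex combination $X$ of at most three shifts of $Q$.

Let $f$ be the unimodal density of $[X]$. The lift $X$ is Lipschitz and strictly increasing, so $f(X)X'=1/(2\pi)$ almost everywhere. Up to null sets,
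$$\{h>0\}=X^{-1}\big(\{f<1/(2\pi)\}\big)$$
is therefore an arc $I$, and $\{h<0\}=I+\pi$. These two arcs are essentially disjoint, so $I\subset[a,a+\pi]$ for some $a$. Consequently $\langle h,\sin(\cdot-a)\rangle>0$, and in particular $\hat h(1)\neq0$.

We have shown that the real-linear map $h\mapsto\hat h(1)\in\mathbb C$ is injective on the span of any three translates of $g$. So the translates of $g$ span a space of dimension at most two, and $\hat g(1)\ne0$ unless $g=0$. By (F), $g$ contains no other frequency. Thus $g=-r\cos(u-u_0)$ with $r\geq0$, and $Q'\ge0$ gives $r\le1$. This proves (a).

**Two copies do not suffice.** Let $g$ be the periodic function with $g(u)=\frac12-|u|/\pi$ on $[-\pi,\pi]$, and let $Q'=1+g$. Then $[Q]$ is not a Kepler measure.

By Proposition 1, any barycentre of two rotated copies of $[Q]$ has a lift $X$ with
$$X'=1+\lambda g+(1-\lambda)\tau_\theta g,\qquad\lambda\ge\tfrac12 .$$
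Since $|g'|$ is constant, $X'$ is nondecreasing on $[-\pi,0]$ and nonincreasing on $[0,\pi]$. It is also positive. So the density $1/(2\pi\,X'\circ X^{-1})$ is unimodal. ∎
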